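\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Vt}{\widetilde V}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\Qb}{\overline Q}
\newcommand{\Vs}{V^\star}
\newcommand{\Qs}{Q^\star}
\newcommand{\js}{j^\star}
\newcommand{\Cb}{\bar C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\PS}{\mathrm{PseudoSub}}
\newcommand{\Ot}{\widetilde O}

\title{Shaping Without a Scale: The Price of an Unknown\\ Sandwich Factor in Reinforcement Learning}
\author{Claude}
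\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shaping function $\Vt$ lets an optimistic learner ignore much of an MDP, provided the learner is also told a factor $\beta$ with $\Vs\le\beta\Vt$. The regret over $T$ episodes is then of order $\sqrt{nT}+C$, where $n$ counts the state-action pairs that survive pruning and $C$ adds the cost of recognizing where to prune. Designers rarely know $\beta$, and the existing remedy, online model selection, turns $\sqrt{nT}$ into $n\sqrt T$. We determine what not knowing $\beta$ costs. We give an algorithm that competes with every valid $\beta$ and has regret $\sqrt{nT}+C^3$, up to logarithms and polynomial factors in the horizon. The exponent $3$ is optimal, even for deterministic MDPs with $\beta\in[1,2]$. The optimal exponent drops to $3/2$ if the learner is told $C$, and to $2$ if it need only compete with factors that are too large by a fixed small percentage. The reason is that $\beta$ itself carries information: its digits can say which of roughly $\sqrt C$ disjoint regions is worth exploring.
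\end{abstract}

\section{Introduction}

Reward shaping is the usual way to tell a reinforcement learning (RL) agent where not to look. Gupta, Pacchiano, Zhai, Kakade and Levine~\cite{gupta} gave this practice a quantitative form. The designer supplies a function $\Vt$ and a \emph{sandwich factor} $\beta\ge1$ such that $\Vs\le\beta\Vt$. Their algorithm, UCBVI-Shaped, caps its optimistic values at $\beta\Vt$. An action that looks bad even under this cap is soon abandoned, together with the states that lie only behind it. The leading term of the regret becomes $\sqrt{nT}$, where the number $n$ of surviving state-action pairs can be exponentially smaller than the MDP.

The two inputs are not equally easy to supply. A designer can obtain $\Vt$ from a distance to the goal or from a simulator. The factor $\beta$, however, is a worst-case ratio against the unknown optimal value function. Too small a value can hide the optimal policy forever, and too large a value may prune nothing. Gupta et al.\ propose to run one copy of their algorithm for each of $N$ guesses under a model selection procedure. This squares the coefficient of $\sqrt T$ and gives a bound no better than $n\sqrt{NT}$. For model selection in general, such a loss cannot be avoided~\cite{marinov}. We therefore ask:
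\begin{center}
\emph{How much of the benefit of reward shaping comes from knowing $\beta$?}
\end{center}

We show that knowing $\beta$ is not needed for the leading term, and that it is worth exactly a cube root in the additive term, which we call the burn-in. If $\beta$ is known, the burn-in is $C=n+b/\Delta^2$, where $b$ counts the pairs on the boundary of the pruned region and $\Delta$ is the margin by which they look bad. If $\beta$ is unknown, it is $C^3$.

Our algorithm, UCBQ-Descent, is a single learner. It starts from a large $\beta$ and lowers it whenever the current value has allowed too many distinct pairs to be explored. Two observations drive its analysis. (1) Whether a factor is valid cannot be seen without searching the pruned region, but whether it prunes well can be seen by counting, and this is enough. (2) An overestimate of $\beta$ acts like a suboptimality gap. Larger factors admit more pairs, but those pairs are discarded proportionally faster, and the two effects cancel.

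The cube has two sources. Pruning with margin $\Delta$ is sensitive to changes of $\beta$ of size $\Delta$, which can be as small as $C^{-1/2}$. We construct a shaping function for which nearly $\sqrt C$ values of $\beta$ select disjoint regions of size about $C$. A learner that does not know $\beta$ must search all of them, at cost $C^{3/2}$. If it is also to have regret $\sqrt T$ on easy instances, it can afford this search only when $T\ge C^3$.

\section{Related Work}

\paragraph{Regret Analysis with Shaped Rewards.}
Potential-based shaping goes back to Ng et al.~\cite{ng}. The model and the pruned sets that we study are those of~\cite{gupta}. Reboul and Halconruy~\cite{reboul} learn upper and lower value envelopes from offline data and obtain a better horizon dependence. Li et al.~\cite{li} analyze Q-learning with upper bounds derived from confounded data. Both works use envelopes that are known to be valid. Golowich and Moitra~\cite{golowich} allow untrusted predictions of $\Qs$. They trade a term $\sqrt{\lambda|\Scal||\Acal|T}$ under good predictions against $\sqrt{|\Scal||\Acal|T/\lambda}$ under arbitrary ones. Our bounds depend on $|\Scal|$ only through logarithms. State-free RL~\cite{statefree} adapts to the reachable states, whereas the states pruned by shaping may well be reachable.

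\paragraph{Online Model Selection.}
Given $N$ learners, one of which has regret $c\sqrt T$, corralling and regret balancing give bounds that contain $c^2\sqrt{NT}$~\cite{corral,stochcorral,datadriven}. These are the tools behind the treatment of unknown $\beta$ in~\cite{gupta} and the selection of shaping rewards in~\cite{orso}. We know of no better guarantee for unknown $\beta$. The loss can be avoided under further assumptions, such as a performance gap for the misspecified learners~\cite{cutkosky} or diminishing returns across classes~\cite{costless}. We assume nothing about how invalid factors perform. Our lower bound plays one easy instance against many hard ones, as in Lattimore's Pareto frontier for bandits~\cite{lattimore} and in~\cite{marinov}. Its new ingredient is the encoding of a region in the digits of $\beta$.

\paragraph{Optimistic Q-Learning.}
We use the learning rates and the error recursion of Jin et al.~\cite{jin}. Proving optimism through a monotone backup is an idea of Zhang et al.~\cite{mvp}. Confining the $\sqrt T$ term to near-optimal pairs is familiar from Simchowitz and Jamieson~\cite{simchowitz}. Our final step is a self-bounding inequality, a device common in the bandit literature~\cite{tsallis}.

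\section{Overview}\label{sec:overview}

We consider a finite episodic MDP $\Mcal=(\Scal,\Acal,P,r,H)$ with initial state $s_1$, known rewards and unknown transitions. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$ and $\gap(s,a)=\Vs(s)-\Qs(s,a)$. A learner that plays $\pi_1,\dots,\pi_T$ has
\[
\Reg(T)=\sum_{t=1}^T\big(\Vs(s_1)-V^{\pi_t}(s_1)\big).
\]

The learner receives a shaping function $\Vt:\Scal\to[0,\infty)$. For a \emph{slack} $\eps\in[0,1]$, we call $\beta$ \emph{$\eps$-valid} if $(1+\eps)\Vs\le\beta\Vt$ at every state. We call it \emph{valid} if this holds with $\eps=0$, which is Assumption~1 of~\cite{gupta}. Slack makes the benchmark weaker. For example, a doubling grid of guesses is only guaranteed to compete with the $1$-valid factors. Each $\beta$ and margin $\Delta$ determine the quantities $n$ and $C$, defined in Section~\ref{sec:pruning}.

\begin{theorem}[Main, informal]
Up to logarithms and polynomial factors in $H$, one can achieve regret $\sqrt{nT}$ plus the following burn-in. No exponent of $C$ in the table can be lowered.
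\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
The learner is told & Every valid $\beta$ & Every $\eps$-valid $\beta$, fixed $\eps\in(0,\frac1{10}]$\\
\midrule
$\beta$ & $C$ & $C$\\
$C$ but not $\beta$ & $C^{3/2}$ & $C/\eps$\\
neither & $C^{3}$ & $(C/\eps)^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The last two rows are governed by the continuous increasing function
\[
K_\eps(x)=x\min\{1/\eps,\sqrt x\},\qquad x\ge1,
\]
where $1/0=\infty$. Our assumptions are as follows.

\begin{assumption}
The states are partitioned into layers $\Scal_1,\dots,\Scal_H$, and each transition moves to the next layer. All value and shaping functions vanish after layer $H$.
\end{assumption}

\begin{assumption}\label{as:norm}
Rewards are nonnegative and $\Vs\le1$.
\end{assumption}

Assumption~\ref{as:norm} is a choice of units. One divides $r$ and $\Vt$ by any known bound on $\Vs$, such as $H$ when the rewards lie in $[0,1]$.

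\begin{assumption}
The learner knows a number $\bar\beta\ge1$ and competes with factors $\beta\in[1,\bar\beta]$.
\end{assumption}

Only $\ln\bar\beta$ enters our bounds. For any positive $\Vt$ the factor $\bar\beta=\max\{1,1/\min_s\Vt(s)\}$ is valid, so the learner needs no knowledge of the quality of the shaping.

\paragraph{Contributions.}
We remove the multiplicative price of adapting to $\beta$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). We then show that the exponents of the resulting burn-in are optimal (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). Both results cover the whole trade-off in which a larger regret $T^\alpha$ on easy instances buys a shorter burn-in on hard ones.

\section{The UCBQ-Descent Algorithm}\label{sec:alg}

The inputs are $\Vt,\bar\beta,T$, a failure probability $\delta\in(0,1)$, a slack $\eps$, and a \emph{budget} $\Cb\ge1$. Section~\ref{sec:budget} shows how to choose the budget without knowledge of the transitions. Set
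\[
\eta=\tfrac18\max\{\eps,\Cb^{-1/2}\},\quad
J=\Big\lceil\frac{1+\ln\bar\beta}{\eta}\Big\rceil,\quad
L=\ln\frac{5|\Scal||\Acal|T(J+1)}{\delta},\quad
m=33HL\Cb .
\]
\emph{Level} $j\in\{0,\dots,J\}$ has factor $\beta_j=e^{j\eta}$ and envelope $U_j=\min\{2,\beta_j\Vt\}$. In episode $t$ the algorithm works at a level $j_t$.

\paragraph{Estimates.}
Suppose that the pair $z=(s,a)$ was visited $k$ times before episode $t$, in episodes $t_1<\dots<t_k$, with successors $s'_1,\dots,s'_k$. If $k=0$, put $Q_t(z)=1$ and $\Qb^j_t(z)=\infty$ for all $j$. Otherwise put $\rho_k=8HL/k$ and
\begin{align}
\Qb_t^j(z)&=r(z)+\frac1k\sum_{i=1}^kU_j(s_i')+\sqrt{\frac{2L}{k}},
\qquad X_t(z)=\sum_{i=1}^k\omega_k^iV_{t_i}(s_i'),\notag\\
Q_t(z)&=\min\Big\{1,\ r(z)+\big(\sqrt{X_t(z)}+\sqrt{\rho_k}\big)^2,\ \Qb_t^{j_t}(z)\Big\}.\label{eq:Q}
\end{align}
Here $V_t(s)=\max_aQ_t(s,a)$, and $\omega_k^i=\frac{H+1}{H+i}\prod_{i'=i+1}^k\big(1-\frac{H+1}{H+i'}\big)$ are the weights of~\cite{jin}. Note that $\Qb^j_t$ is nondecreasing in $j$.

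Both mechanisms of UCBVI-Shaped have a counterpart in~\eqref{eq:Q}. The last entry is the value projection. The middle entry scales the bonus, using the current value estimate in place of the unavailable $\beta\Vt$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: UCBQ-Descent.} Start with $F_0=\dots=F_J=\emptyset$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $j_t$ be the largest $j$ with $|F_j|\le m$, or $0$ if there is none.
\item Play greedily with respect to $Q_t$. Let $z_{t,h}=(s_{t,h},a_{t,h})$ be the pair visited at step $h$.
\item For $h=1,\dots,H$ compute
\[
\ell_{t,h}=\min\{j:\Qb^j_t(z_{t,h})\ge Q_t(z_{t,h})\},\qquad \lambda_{t,h}=\max_{h'\le h}\ell_{t,h'},
\]
and insert $z_{t,h}$ into the set $F_j$ for every $j\ge\lambda_{t,h}$.
\end{enumerate}
\end{minipage}}
\end{center}

The number $\lambda_{t,h}$ is the lowest level that justifies the first $h$ decisions of the episode, and $\lambda_{t,h}\le j_t$ by~\eqref{eq:Q}. We call $F_j$ the \emph{footprint} of level $j$. The footprints grow with time and satisfy $F_0\subseteq\dots\subseteq F_J$. A visit is charged to every level that justifies it, so a level can be ruled out without ever being played.

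\section{Analyzing UCBQ-Descent}

\subsection{Pruning at an Unknown Scale}\label{sec:pruning}

We recall the sets of~\cite{gupta}. For a valid $\beta$ and $\Delta\in(0,1]$, let
\[
\Qt_\beta=r+\beta P\Vt,\qquad
\PS(\beta,\Delta)=\{(s,a):\Qt_\beta(s,a)\le\Vs(s)-\Delta\}.
\]
A state \emph{remains} if some path of positive probability reaches it from $s_1$ without using a pair of $\PS(\beta,\Delta)$. The other states form the set $\mathrm{PathPseudoSub}_\Delta$ of~\cite{gupta}. A pair at a remaining state is a \emph{boundary} pair if it lies in $\PS(\beta,\Delta)$, and is \emph{good} otherwise. Let $n=n(\beta,\Delta)$ and $b=b(\beta,\Delta)$ count the good pairs and the boundary pairs, and let
\[
C=C(\beta,\Delta)=n+b/\Delta^2 .
\]
The first pair of a trajectory that is not good, if there is one, is a boundary pair.

\begin{theorem}\label{thm:upper}
With probability at least $1-\delta$, for every $\eps$-valid $\beta\in[1,\bar\beta]$ and every $\Delta\in(0,1]$ with $C(\beta,\Delta)\le\Cb$, UCBQ-Descent satisfies
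\[
\Reg(T)=O\Big(H\sqrt{L\,n(\beta,\Delta)\,T}+H^4L^4(1+\ln\bar\beta)\,K_\eps(\Cb)\Big).
\]
The bound also holds with $n(\beta,\Delta)$ replaced by $n^\star_\eta$, the number of pairs lying on trajectories from $s_1$ whose gaps are all smaller than $\eta$.
\end{theorem}

The number $n^\star_\eta$ is the value of $n$ for the perfect shaping $\Vt=\Vs$ with $\beta=1$ and $\Delta=\eta$. Thus the quality of the shaping decides which budget suffices, and then has no further effect on the bound. For comparison, the same proof gives the following baseline.

\begin{proposition}\label{prop:known}
If a valid $\beta$ is known, run the algorithm with a single level, taking $J=0$ and $\beta_0=\beta$. With probability at least $1-\delta$, for every $\Delta$, its regret is $O(H\sqrt{LnT}+H^3L^3C)$.
\end{proposition}

\subsection{Proof Intuitions and Sketch for Theorem~\ref{thm:upper}}

We ignore logarithms and powers of $H$ in this sketch. The full proof is in Appendix~\ref{app:upper}.

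\paragraph{The Descent Stops in Time.}
Let $\js$ be a level just above $\beta/(1+\eps)$. While the estimates are optimistic, level $\js$ justifies each boundary pair only about $\Delta^{-2}$ times. Its footprint therefore stays below $m$. The algorithm never descends past $\js$, which in turn keeps the estimates optimistic.

\paragraph{Overestimation Acts as a Gap.}
Let $B$ be the sum of all bonuses. It bounds both the regret and the total overestimation of $\Qs$. Consider the visits whose level $\lambda_{t,h}$ is about $\js+i$. The counting rule confines them to about $mi$ pairs. On the other hand, a decision that needs level $\js+i$ overestimates its continuation value by a fraction of at least $i/J$. Weighted by their values, these visits therefore number at most $BJ/i$. Since the bonus scales with the square root of the value, they contribute about
\[
\sqrt{mi\cdot BJ/i}=\sqrt{mJB}
\]
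to $B$, whatever the size of $i$. Summing over dyadic $i$ gives $B\lesssim\sqrt{nT}+\sqrt{mJB}+mJ$. Hence $B\lesssim\sqrt{nT}+mJ$, and $mJ$ is of order $K_\eps(\Cb)$.

\section{Practical Considerations: Choosing the Budget}\label{sec:budget}

A learner that does not know $\beta$ is unlikely to know $C$. It can then take the largest budget that it can afford. Below, $\Ot$ hides polylogarithmic factors in $|\Scal|,|\Acal|,T,\bar\beta$ and $1/\delta$.

\begin{corollary}\label{cor:upper}
Let $\alpha\in[1/2,1)$ and choose $\Cb$ so that $K_\eps(\Cb)=\max\{1,T^\alpha/H^3\}$. With probability at least $1-\delta$, for every $\eps$-valid $\beta\in[1,\bar\beta]$ and every $\Delta\in(0,1]$,
\[
\Reg(T)\le\Ot\big(H\sqrt{nT}+HT^\alpha\big)+\big(H^3K_\eps(C)\big)^{1/\alpha}.
\]
In particular, for $\alpha=1/2$ and $\eps=0$ the regret is at most $\Ot(H\sqrt{nT})+H^6C^3$.
\end{corollary}

\begin{proof}
If $T^\alpha\ge H^3K_\eps(C)$, then $K_\eps(\Cb)=T^\alpha/H^3$ and $C\le\Cb$, so Theorem~\ref{thm:upper} applies. Otherwise $\Reg(T)\le T\le(H^3K_\eps(C))^{1/\alpha}$.
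\end{proof}

Taking $\delta=1/(2T)$ gives the same bound on the expected regret.

\section{Is the Burn-in Necessary?}\label{sec:lower}

The lower bound holds under favorable conditions. The transitions are deterministic, $\beta$ is known to within a factor of two, and the shaping bounds $\Vs$ from both sides.

\begin{theorem}\label{thm:lower}
Fix $\xi\in(0,1)$. For every $\Cb$ that is large enough in terms of $\xi$, and every $\eps\in[0,1/10]$, there is a finite family of deterministic MDPs, containing a distinguished member $\Mcal_0$, with the following properties.
\begin{enumerate}
\item The members share their states, actions, rewards and shaping function. They have $|\Acal|=2$, $|\Scal|\le\Cb^2$ and $H=O_\xi(\ln\Cb)$, and each satisfies $\Vt\le\Vs\le2\Vt$.
\item Each member has an $\eps$-valid $\beta\in[1,2]$ and a $\Delta$ with $C(\beta,\Delta)\le\Cb$. For $\Mcal_0$ these can be chosen with $C(\beta,\Delta)\le2H+256$.
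\item For every $T$, a learner whose expected regret is below $T/20$ on every member has expected regret at least $\Cb^{-\xi}K_\eps(\Cb)$ on $\Mcal_0$.
\end{enumerate}
\end{theorem}

Regret never exceeds $T$. Hence, for $T<\Cb^{-\xi}K_\eps(\Cb)$, every learner has expected regret at least $T/20$ on some member, even if it is told $\Cb$. The term $K_\eps(\Cb)$ of Theorem~\ref{thm:upper} is therefore tight up to arbitrarily small powers of $\Cb$. The exponents of Corollary~\ref{cor:upper} are tight as well.

\begin{corollary}\label{cor:lower}
Fix $\alpha\in[1/2,1)$, $\eps\in[0,1/10]$ and $p\ge0$. Suppose that on every instance a learner satisfies
\[
\mathbb E\,\Reg(T)\le\mathrm{poly}\big(H,\ln(|\Scal||\Acal|T)\big)\cdot\big(\sqrt{nT}+T^\alpha+C^p\big)
\]
for every $\eps$-valid $\beta\in[1,2]$ and every $\Delta$. Then $p\ge3/(2\alpha)$ if $\eps=0$, and $p\ge1/\alpha$ if $\eps>0$.
\end{corollary}

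\begin{proof}
Let $p_0=3/2$ if $\eps=0$ and $p_0=1$ otherwise, so that $K_\eps(x)\ge x^{p_0}$. Suppose $p<p_0/\alpha$. Choose $p'$ with $\max\{1,p\}<p'<p_0/\alpha$, and choose $\xi\in(0,p_0-\alpha p')$. Apply Theorem~\ref{thm:lower} with $T=\lceil\Cb^{p'}\rceil$ and let $\Cb\to\infty$. The prefactor is polylogarithmic in $\Cb$, so the expected regret is $o(T)$ uniformly over the family. On $\Mcal_0$ it is at most $\mathrm{polylog}(\Cb)\,\Cb^{\alpha p'}=o(\Cb^{p_0-\xi})$. This contradicts part 3.
\end{proof}

\paragraph{The Sandwich Factor as a Key.}
The construction is a lock followed by many rooms, one of which may hide a treasure. At each fork of the lock, the agent either collects a small reward and moves to a state of lower shaping value, or declines the reward. Which of the two has the larger $\Qt_\beta$ depends on $\beta$, so each fork compares $\beta$ with a threshold. A learner that knows $\beta$ reads off its digits and walks to one room.

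The difficulty is that a single $\Vt$ must be valid for every key and yet tight enough to prune every wrong turn. Moreover, rewards are nonnegative, so what has been collected cannot be returned before the next comparison. Appendix~\ref{app:lower} meets both constraints by placing the numbers $1/\beta$ in a Cantor set of dimension close to one.

\section{Discussion}

The sandwich factor is a substantial part of the advice. Withholding this one number raises the cost of the search from $C$ to $C^{3/2}$, and the burn-in of a learner with $\sqrt T$ regret to $C^3$. After that time, the learner prunes as well as one that was told $\beta$.

Our analysis uses the fact that the envelopes $\beta\Vt$ are ordered. Designers often combine several shaping terms with unknown weights, and the resulting envelopes are not ordered. We do not know whether the leading term can be preserved in that setting at the optimal burn-in.

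\appendix

\section{Full Proofs of the Upper Bounds}\label{app:upper}

A \emph{visit} is an index $(t,h)$. Each pair is visited at most once per episode. Write $\mu=P\Vs\in[0,1]$ and $\mu_{t,h}=\mu(z_{t,h})$, with $\mu_{t,H+1}=0$. Let $\tau_t(j)$ be the first $h$ with $\ell_{t,h}\ge j$, or $H+1$ if there is none. We may assume that the successors $s_1',s_2',\dots$ of each pair are drawn independently in advance.

\subsection{Concentration}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all pairs $z$, all $1\le k\le T$ and all levels $j$:
\begin{align}
\Big|\frac1k\sum_{i\le k}U_j(s_i')-PU_j(z)\Big|&\le\sqrt{2L/k},\label{E1}\\
\Big|\Big(\sum_{i\le k}\omega_k^i\Vs(s_i')\Big)^{1/2}-\mu(z)^{1/2}\Big|&\le\sqrt{\rho_k},\label{E2}\\
\sum_{(t,h):\,\lambda_{t,h}\ge j}\mu_{t,h}&\le2H\sum_t\mu_{t,\tau_t(j)}+HL\qquad(j\ge1),\label{E3}\\
\Reg(T)&\le2\sum_{t,h}\gap(z_{t,h})+2HL.\label{E4}
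\end{align}
\end{lemma}

\begin{proof}
Since $0\le U_j\le2$, Hoeffding's inequality shows that each instance of~\eqref{E1} fails with probability at most $2e^{-L}$.

Let $Y$ be the weighted sum in~\eqref{E2} and put $y=2HL/k$. By Lemma~\ref{lem:weights}, $Y$ has mean $\mu=\mu(z)$, its summands lie in $[0,2H/k]$, and its variance is at most $2H\mu/k$. Bernstein's inequality gives $|Y-\mu|\le\sqrt{2\mu y}+y$ with probability at least $1-2e^{-L}$. Suppose that $\zeta=|\sqrt Y-\sqrt\mu|>0$. Then
\[
|Y-\mu|=\zeta(\sqrt Y+\sqrt\mu)\ge\zeta\max\{\sqrt\mu,\zeta\}.
\]
Hence $\zeta\le\sqrt{2y}+y/\zeta$, which forces $\zeta\le2\sqrt y=\sqrt{\rho_k}$.

For~\eqref{E3}, nonnegativity of the rewards gives $\mu_{t,h+1}\le\Vs(s_{t,h+1})$. The right side has conditional mean $\mu_{t,h}$, so $(\mu_{t,h})_h$ is a supermartingale. The index $\tau_t(j)$ is a stopping time, because $\ell_{t,h}$ is determined before the transition at step $h$. Given the history up to the choice of action at step $\tau_t(j)$, the variable $Y_t=\sum_{h\ge\tau_t(j)}\mu_{t,h}\in[0,H]$ therefore has mean at most $H\mu_{t,\tau_t(j)}$. The left side of~\eqref{E3} is $\sum_tY_t$, and Lemma~\ref{lem:mart} applies.

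For~\eqref{E4}, the variable $\sum_h\gap(z_{t,h})\in[0,H]$ has mean $\Vs(s_1)-V^{\pi_t}(s_1)$ given the earlier episodes. Lemma~\ref{lem:mart} applies again.

The total failure probability is at most $\big(2|\Scal||\Acal|T(J+2)+J+1\big)e^{-L}\le\delta$.
\end{proof}

For the rest of this appendix we work on this event, which does not depend on $\beta$ or $\Delta$.

\subsection{Optimism and Footprints}

Fix $\beta$ and $\Delta$ as in Theorem~\ref{thm:upper}. If $b\ge1$, then $C\le\Cb$ gives $\Delta\ge\Cb^{-1/2}$. If $b=0$, then every pair at a reachable state is good, and we may replace $\Delta$ by $1$ without changing $n$ or $C$. In both cases
\begin{equation}\label{eq:eta}
\eta\le\tfrac18\max\{\eps,\Delta\}.
\end{equation}
Let $\js$ be the least $j\ge0$ with $e^{j\eta}\ge e^\eta\beta/(1+\eps)$. Since $\beta_J\ge e\bar\beta$, we have $\js\le J$.

\begin{lemma}\label{lem:grid}
\textup{(a)} If $i\ge1$ and $\js+i-1\le J$, then $U_{\js+i-1}\ge(1+\min\{1,i\eta\})\Vs$.

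\textup{(b)} Every boundary pair $z=(s,a)$ satisfies $r(z)+PU_{\js}(z)\le\Vs(s)-\Delta/2$.
\end{lemma}

\begin{proof}
Because $\beta$ is $\eps$-valid, $\beta_{\js+i-1}\Vt\ge e^{i\eta}\Vs$. Also $2\ge2\Vs$. This proves (a).

By the minimality of $\js$, the inequality $e^{2\eta}\le1+4\eta$, and~\eqref{eq:eta},
\[
\beta_{\js}\le\max\Big\{1,\frac{1+4\eta}{1+\eps}\,\beta\Big\}\le(1+\Delta/2)\beta .
\]
A boundary pair has $\beta P\Vt(z)\le\Vs(s)\le1$. Hence $r(z)+PU_{\js}(z)\le\Qt_\beta(z)+\Delta/2$, which proves (b).
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
At the start of every episode $t$ we have $|F_{\js}|\le m$, $j_t\ge\js$ and $Q_t\ge\Qs$. Moreover, at most $33HLb/\Delta^2$ visits have $\lambda_{t,h}\le\js$ and a pair $z_{t,h}$ that is not good.
\end{lemma}

\begin{proof}
We use induction on $t$. Assume that $Q_{t'}\ge\Qs$ for all $t'<t$. Consider an episode $t'<t$ containing a visit with $\lambda_{t',h}\le\js$ whose pair is not good. The first pair of that episode which is not good is a boundary pair $z=(s,a)$. It occurs at a step $h'\le h$, so $\ell_{t',h'}\le\js$. If $z$ had been visited $k\ge1$ times before, then greediness, \eqref{E1} and Lemma~\ref{lem:grid}(b) give
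\[
\Vs(s)\le V_{t'}(s)=Q_{t'}(z)\le\Qb_{t'}^{\js}(z)\le\Vs(s)-\Delta/2+2\sqrt{2L/k}.
\]
Thus $k\le32L/\Delta^2$. Each boundary pair therefore plays this role in at most $33L/\Delta^2$ episodes, and there are at most $33HLb/\Delta^2$ visits of the stated kind before episode $t$.

It follows that $|F_{\js}|\le n+33HLb/\Delta^2\le m$, and so $j_t\ge\js$. We now check the three entries of~\eqref{eq:Q}. First, $1\ge\Qs$, which also covers unvisited pairs. Second, $X_t(z)\ge\sum_i\omega_k^i\Vs(s_i')$ by the induction hypothesis, so~\eqref{E2} gives $(\sqrt{X_t(z)}+\sqrt{\rho_k})^2\ge\mu(z)$. Third, $\Qb_t^{j_t}\ge r+PU_{j_t}\ge\Qs$ by~\eqref{E1} and Lemma~\ref{lem:grid}(a). This completes the induction. The counting argument with $t=T+1$ gives the last claim.
\end{proof}

\begin{lemma}[Footprints]\label{lem:foot}
For every integer $i\ge1$, the visits with $\lambda_{t,h}<\js+i$ involve at most $2mi$ distinct pairs.
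\end{lemma}

\begin{proof}
Group the episodes by the value of $j=\min\{j_t,\js+i-1\}$. By Lemma~\ref{lem:opt} there are at most $i$ groups. A visit in group $j$ with $\lambda_{t,h}<\js+i$ has $\lambda_{t,h}\le j$, so its pair is inserted into $F_j$. At the start of the last episode $t$ of the group, $|F_j|\le|F_{j_t}|\le m$. That episode adds at most $H\le m$ pairs.
\end{proof}

\subsection{From Estimation Errors to Bonuses}

Let $\nu_{t,h}$ be the number of visits to $z_{t,h}$ up to and including episode $t$. Define
\[
\phi_{t,h}=(Q_t-\Qs)(z_{t,h})\ge0,\qquad
\psi_{t,h}=16\sqrt{\frac{HL\mu_{t,h}}{\nu_{t,h}}}+\frac{80H^2L}{\nu_{t,h}},\qquad
B=\sum_{t,h}\psi_{t,h}.
\]

\begin{lemma}\label{lem:rec}
We have $\sum_{t,h}\gap(z_{t,h})\le8B$ and $\sum_{t,h}\phi_{t,h}\le8HB$.
\end{lemma}

\begin{proof}
Consider a visit whose pair has $k\ge1$ earlier visits. Write $X_t(z_{t,h})=Y+Z$, where $Y=\sum_i\omega_k^i\Vs(s_i')$ and $Z=\sum_i\omega_k^i(V_{t_i}-\Vs)(s_i')\ge0$. By~\eqref{E2} and the AM--GM inequality,
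\begin{align*}
(\sqrt{Y+Z}+\sqrt{\rho_k})^2&\le(\sqrt Y+\sqrt{\rho_k})^2+Z+2\sqrt{\rho_kZ}\\
&\le(\sqrt{\mu_{t,h}}+2\sqrt{\rho_k})^2+(1+1/H)Z+H\rho_k .
\end{align*}
Subtract $\mu_{t,h}$ and use $\rho_k\le16HL/\nu_{t,h}$. This gives
\begin{equation}\label{eq:one}
\phi_{t,h}\le(1+1/H)\sum_{i=1}^k\omega_k^i(V_{t_i}-\Vs)(s_i')+\psi_{t,h}.
\end{equation}
The inequality also holds for $k=0$, since then $\phi_{t,h}\le1\le\psi_{t,h}$.

Let $E_h=\sum_t(V_t-\Vs)(s_{t,h})$, $G_h=\sum_t\gap(z_{t,h})$ and $B_h=\sum_t\psi_{t,h}$. These are nonnegative, $E_{H+1}=0$, and $E_h+G_h=\sum_t\phi_{t,h}$ by greediness. When~\eqref{eq:one} is summed over $t$, the successor of the $i$th visit to a pair receives total weight at most $(1+1/H)\sum_{k\ge i}\omega_k^i=(1+1/H)^2$. Therefore
\[
E_h+G_h\le(1+1/H)^2E_{h+1}+B_h .
\]
The quantity $A_h=E_h+\sum_{h'\ge h}G_{h'}$ thus satisfies $A_h\le(1+1/H)^2A_{h+1}+B_h$ and $A_{H+1}=0$. Hence $A_h\le e^2B\le8B$ for every $h$. Both claims follow.
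\end{proof}

For a set $W$ of visits, let $N(W)$ be the number of distinct pairs it involves, and let $M(W)=\sum_{(t,h)\in W}\mu_{t,h}$.

\begin{lemma}\label{lem:sum}
For every set $W$ of visits,
\[
\sum_{(t,h)\in W}\psi_{t,h}\le32\sqrt{HL\,N(W)M(W)}+80H^2L^2N(W).
\]
\end{lemma}

\begin{proof}
The $i$th visit in $W$ to a given pair has $\nu_{t,h}\ge i$. A pair $z$ with $k_z\ge1$ visits in $W$ therefore contributes at most $32\sqrt{HL\mu(z)k_z}+80H^2L(1+\ln T)$. Sum over $z$, and use the Cauchy--Schwarz inequality and $1+\ln T\le L$.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:upper}}

We partition the visits into the following sets.

\emph{Good pairs at low levels.} Let $W_{\rm in}$ contain the visits with $\lambda_{t,h}\le\js$ and a good pair. Then $N(W_{\rm in})\le n\le m$ and $M(W_{\rm in})\le HT$.

\emph{Other pairs at low levels.} Let $W_{\rm out}$ contain the other visits with $\lambda_{t,h}\le\js$. By Lemma~\ref{lem:opt}, both $N(W_{\rm out})$ and $M(W_{\rm out})$ are at most $m$.

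\emph{High levels.} For each $i\in\{1,2,4,\dots\}$ with $\js+i\le J$, let $W_i$ contain the visits with $\js+i\le\lambda_{t,h}<\js+2i$. There are at most $1+\log_2J\le2L$ such sets. Lemma~\ref{lem:foot} gives $N(W_i)\le4mi$.

To bound $M(W_i)$, take an episode with $\tau=\tau_t(\js+i)\le H$ and put $z=z_{t,\tau}$. Since $\ell_{t,\tau}\ge\js+i$, we have $Q_t(z)>\Qb_t^{\js+i-1}(z)$. In particular $z$ has been visited before. By~\eqref{E1} and Lemma~\ref{lem:grid}(a),
\[
Q_t(z)>r(z)+PU_{\js+i-1}(z)\ge\Qs(z)+\min\{1,i\eta\}\,\mu(z).
\]
As $i\le J$ and $\eta\ge1/J$, this yields $\mu_{t,\tau}\le(J/i)\,\phi_{t,\tau}$. Now~\eqref{E3} and Lemma~\ref{lem:rec} give $M(W_i)\le16H^2BJ/i+HL$. Consequently
\[
N(W_i)M(W_i)\le64H^2mJB+4HLmJ .
\]

Apply Lemma~\ref{lem:sum} to each set and add, using $\sum_iN(W_i)\le8mJ$. We obtain
\begin{equation}\label{eq:self}
B\le32H\sqrt{LnT}+O\big(\sqrt{H^3L^3mJB}\big)+O(H^2L^2mJ).
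\end{equation}
By the AM--GM inequality, the middle term is at most $B/2+O(H^3L^3mJ)$. Hence $B=O(H\sqrt{LnT}+H^3L^3mJ)$. By~\eqref{E4} and Lemma~\ref{lem:rec}, $\Reg(T)\le16B+2HL$. Finally, $J\le2(1+\ln\bar\beta)/\eta$ gives
\[
mJ\le528\,HL(1+\ln\bar\beta)K_\eps(\Cb).
\]
This proves the first claim.

For the second claim, split $W_{\rm in}$ into two parts. The visits from episodes whose gaps are all below $\eta$ have $N\le n^\star_\eta$ and $M\le HT$. By Lemma~\ref{lem:rec} there are at most $8B/\eta\le8BJ$ other episodes. Their visits in $W_{\rm in}$ have $N\le m$ and $M\le8HBJ$, so their contribution is absorbed by the last two terms of~\eqref{eq:self}. Thus~\eqref{eq:self} holds with $n^\star_\eta$ in place of $n$. \qed

\subsection{Proof of Proposition~\ref{prop:known}}

With a single level, $j_t=\lambda_{t,h}=0$ always, and we put $\js=0$. We have $U_0\ge\Vs$, and Lemma~\ref{lem:grid}(b) is immediate. The proof of Lemma~\ref{lem:opt} then gives optimism and $|W_{\rm out}|\le33HLC$, and Lemmas~\ref{lem:rec} and~\ref{lem:sum} are unchanged. There are no sets $W_i$, so $B=O(H\sqrt{LnT}+H^3L^3C)$. As before, $\Reg(T)\le16B+2HL$. \qed

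\section{Supporting Results for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Keys}

Fix integers $R\ge2$, $d\ge0$ and $q\ge1$. Put
\[
\Lambda=8R,\qquad\sigma=\frac1{32(d+1)},\qquad\gamma=\frac{\sigma\Lambda^{-d}}8 .
\]
A \emph{key} is a word $w\in\{0,\dots,R-1\}^d$. For a key $w$ and $0\le l\le d$, define $\beta_w$, $x_{w,l}$ and $v_w$ by
\[
\frac1{\beta_w}=\frac58-\frac12\sum_{i=1}^dw_i\Lambda^{-i},\qquad
x_{w,l}=\frac12-\frac\sigma2\sum_{i=1}^d\Big(i-\frac12\Big)w_i\Lambda^{-i}-\frac{l\sigma}{\beta_w},\qquad
v_w=\beta_wx_{w,0}.
\]
By construction,
\begin{equation}\label{eq:tight}
\beta_wx_{w,l}=v_w-l\sigma .
\end{equation}
Since $\Lambda=8R\ge16$, we have
\begin{equation}\label{eq:series}
(R-1)\sum_{i\ge1}\Lambda^{-i}\le\frac18,\qquad
R\sum_{i\ge1}\Big(i+\frac12\Big)\Lambda^{-i}\le\frac18\Big(\frac{256}{225}+\frac8{15}\Big)\le\frac14 .
\end{equation}
In particular $x_{w,0}\ge\frac12-\frac\sigma8\ge\frac{127}{256}$, and
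\begin{equation}\label{eq:ranges}
\frac85\le\beta_w\le\frac{16}9,\qquad
\frac{15}{32}\le x_{w,l}\le\frac12,\qquad
\frac{11}{16}+\frac1{10}\le v_w\le\frac89 .
\end{equation}

\begin{lemma}\label{lem:sep}
Let the keys $w$ and $w'$ first differ at digit $l$. Put $l'=l-1$ if $w_l<w'_l$, and $l'=l$ if $w_l>w'_l$. Then $x_{w',l'}\le x_{w,l'}-\gamma$.
\end{lemma}

\begin{proof}
Substituting the definition of $1/\beta_w$ gives
\[
x_{w,l'}-x_{w',l'}=\frac\sigma2\sum_{i=l}^d\Big(i-l'-\frac12\Big)(w_i'-w_i)\Lambda^{-i}.
\]
In both cases the term $i=l$ of the sum is at least $\Lambda^{-l}/2$. By~\eqref{eq:series}, the other terms have total absolute value at most $\Lambda^{-l}/4$. The difference is therefore at least $\sigma\Lambda^{-l}/8\ge\gamma$.
\end{proof}

\subsection{The Family of MDPs}

The \emph{code} of a key is the binary string of length $Rd$ obtained by replacing each digit $i$ with the block $0^i\,1\,0^{R-1-i}$. A \emph{door} is the code of a key followed by $q$ arbitrary bits. There are $D=R^d2^q$ doors. The horizon is $H=Rd+q+2$ and the actions are $0$ and $1$.

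\begin{itemize}
\item At $s_1$, action $0$ pays $11/16$ and enters a chain of $H-1$ states without rewards. Action $1$ pays nothing and leads to the empty string.
\item The \emph{tree states} are the proper prefixes of doors. At a tree state, an action appends the corresponding bit. If only one bit yields a prefix of a door, both actions append that bit.
\item Appending a $1$ in one of the first $Rd$ positions pays $\sigma$. All other moves in the tree pay nothing. Let $l(u)$ be the number of paid ones in the string $u$. Every door has exactly $d$ of them.
\item Completing a door leads to the last layer. This layer contains a \emph{plain exit}, where both actions pay $1/2$. For each key $w$ it also contains a \emph{treasure}, where both actions pay $v_w-d\sigma>1/2$.
\end{itemize}

In $\Mcal_0$, every door leads to the plain exit. For each door $o$, with key $w$, the MDP $\Mcal_o$ differs from $\Mcal_0$ only in that $o$ leads to the treasure of $w$. On tree states the shaping function is
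\[
\Vt(u)=\max\{x_{w,l(u)}:\ u\text{ is a prefix of a door with key }w\}\in\big[\tfrac{15}{32},\tfrac12\big].
\]
We put $\Vt(s_1)=11/16$. On the chain and on the last layer we put $\Vt=\Vs$, which is the same there in all members.

\begin{lemma}\label{lem:family}
Let $\eps\le1/10$, and suppose that $d=0$ or $\eps\le\gamma$. Then every member satisfies $\Vt\le\Vs\le2\Vt$ and $\Vs\le1$, and the following hold.
\begin{enumerate}
\item[\textup{(a)}] In $\Mcal_0$, the factor $5/4$ is $\eps$-valid and $C(5/4,1/16)\le2H+256$.
\item[\textup{(b)}] In $\Mcal_o$, where $o$ has key $w$, the factor $\beta=(1+\eps)\beta_w\le2$ is $\eps$-valid and
\[
C(\beta,\gamma/2)\le2H+2^{q+1}+4H/\gamma^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $\Mcal_0$, a tree state has $\Vs(u)=\frac12+(d-l(u))\sigma\in[\frac12,\frac{17}{32}]$, and $\Vs(s_1)=\frac{11}{16}$. Hence $\Vt\le\Vs\le\frac{17}{15}\Vt$ everywhere, and $\frac{11}{10}\cdot\frac{17}{15}\le\frac54$. Entering the tree has $\Qt_{5/4}(s_1,1)\le\frac58=\Vs(s_1)-\frac1{16}$. Only $s_1$ and the chain remain, so $n\le2H$ and $b=1$.

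(b) At a tree state $u$ that is a prefix of $o$, it is optimal to complete $o$. By~\eqref{eq:tight},
\[
\Vs(u)=v_w-l(u)\sigma=\beta_wx_{w,l(u)}\le\beta_w\Vt(u).
\]
The other tree states have the same values as in $\Mcal_0$, and $\Vs(s_1)=v_w$. With~\eqref{eq:ranges} this gives $\Vt\le\Vs\le\beta_w\Vt$ and $\Vs\le1$ everywhere. So $\beta$ is $\eps$-valid, and $\beta\le\frac{11}{10}\cdot\frac{16}9\le2$.

Next we show that every wrong turn is pruned. Let $u$ be a proper prefix of the code of $w$, whose next position lies in block $l$. Suppose that an action $a$ leads from $u$ to a string $u'$ that is not a prefix of this code. Then both bits are available at $u$. Hence block $l$ contains no $1$ yet, and $l(u)=l-1$. Every key $w'$ whose code extends $u'$ agrees with $w$ before digit $l$. If $a=0$, then $w'_l>w_l$ and $l(u')=l-1$. If $a=1$, then $w'_l<w_l$ and $l(u')=l$. In both cases Lemma~\ref{lem:sep} gives $\Vt(u')\le x_{w,l(u')}-\gamma$. By~\eqref{eq:tight},
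\[
\Qt_{\beta_w}(u,a)\le\big(l(u')-l(u)\big)\sigma+v_w-l(u')\sigma-\beta_w\gamma=\Vs(u)-\beta_w\gamma .
\]
Such a pair exists only if $d\ge1$, and then $\eps\le\gamma$. Passing from $\beta_w$ to $\beta$ adds $\eps\beta_w\Vt(u')\le\beta_w\gamma/2$. Hence $(u,a)\in\PS(\beta,\gamma/2)$. By~\eqref{eq:ranges}, the same is true of $(s_1,0)$.

Call the $2^q-1$ tree states that begin with the full code of $w$ its \emph{room}. The remaining states are among $s_1$, the $Rd$ proper prefixes of the code, the room, and two states of the last layer. Therefore $n\le2(H+2^q)$.

Every successor of a room state $u$ has $\Vt\ge x_{w,d}$, so $\Qt_\beta(u,a)\ge v_w-d\sigma\ge\Vs(u)$. Thus the room contains no boundary pair, and neither does the last layer. Each of the other $Rd+1$ states has at most one, since an optimal action never lies in $\PS(\beta,\gamma/2)$. So $b\le H$.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:lower}}

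\paragraph{Every door must be tried.}
Transitions are deterministic, so no episode earns more than $\Vs(s_1)$. The expected regret equals the expected total shortfall of the realized returns. Let $p_o$ be the probability that, in $\Mcal_0$, the learner completes door $o$ within $T$ episodes. With the same internal randomness, its runs in $\Mcal_0$ and $\Mcal_o$ agree until $o$ is first completed. So in $\Mcal_o$, with probability $1-p_o$, every episode earns at most $11/16$. By~\eqref{eq:ranges}, the expected regret in $\Mcal_o$ is at least $(1-p_o)T/10$.

If this regret is below $T/20$ for every $o$, then $p_o>1/2$ for every $o$. An episode completes at most one door. In $\Mcal_0$, an episode that does so loses at least $\frac{11}{16}-\frac{17}{32}\ge\frac18$. The expected regret in $\Mcal_0$ is therefore at least $D/16$.

\paragraph{Parameters.}
Choose $R\ge2$, depending only on $\xi$, so that $\theta=\ln R/\ln(8R)\ge1-\xi/2$. Put
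\[
\kappa=\min\{1/\eps,\sqrt{\Cb}\},\qquad
d=\max\big\{0,\lfloor\log_\Lambda(\kappa\Cb^{-\xi/2})\rfloor\big\},\qquad
q=\lfloor\log_2\Cb\rfloor-2 .
\]
All estimates below are uniform in $\eps$ and hold for large $\Cb$. We have $H=O_\xi(\ln\Cb)$ and $\Lambda^d\le\Cb^{(1-\xi)/2}$. Hence $D\le\Cb^{3/2}$ and $|\Scal|=O(HD)\le\Cb^2$. If $d\ge1$, then
\[
1/\gamma=256(d+1)\Lambda^d\le256(d+1)\Cb^{-\xi/2}\kappa\le\kappa\le1/\eps,
\]
so Lemma~\ref{lem:family} applies in all cases. Also $2^{q+1}\le\Cb/2$ and $H/\gamma^2=O_\xi(\Cb^{1-\xi}\ln^3\Cb)$. Both bounds on $C$ in that lemma are thus at most $\Cb$. This proves parts 1 and 2.

Finally, $\Lambda^{d+1}\ge\kappa\Cb^{-\xi/2}$ and $1\le\kappa\le\sqrt{\Cb}$. Therefore
\[
R^{d+1}=\Lambda^{\theta(d+1)}\ge\kappa^\theta\Cb^{-\xi/2}\ge\kappa\,\Cb^{-3\xi/4}.
\]
Since $2^q\ge\Cb/8$, we obtain $D/16\ge\kappa\Cb^{1-3\xi/4}/(128R)\ge\Cb^{-\xi}K_\eps(\Cb)$. This proves part 3. \qed

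\medskip
The first row of the table in Section~\ref{sec:overview} is tight by the same construction with $d=0$. All the MDPs $\Mcal_o$ then share one factor $\beta$ and have $C=O(2^q)$. For $T\le2^{q-1}$ some door has $p_o\le1/2$, so even a learner that knows $\beta$ has expected regret at least $T/20$ on some $\Mcal_o$. Thus order $C$ episodes are needed before the regret can be sublinear.

\section{Supporting Technical Lemmas}

\begin{lemma}[{\cite[Section 4 and Lemma 4.1]{jin}}]\label{lem:weights}
For all $k,i\ge1$, the weights satisfy
\[
\sum_{i'\le k}\omega_k^{i'}=1,\qquad\max_{i'\le k}\omega_k^{i'}\le\frac{2H}k,\qquad\sum_{k'\ge i}\omega_{k'}^i=1+\frac1H .
\]
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $(\mathcal G_t)$ be a filtration. For $t\le T$, let $Y_t\in[0,H]$ be $\mathcal G_{t+1}$-measurable, and put $y_t=\mathbb E[Y_t|\mathcal G_t]$. Each of the inequalities
\[
\sum_tY_t\le2\sum_ty_t+HL,\qquad\sum_ty_t\le2\sum_tY_t+2HL
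\]
holds with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
This is standard. By convexity, $\mathbb E[e^{\pm Y_t/H}|\mathcal G_t]\le\exp\big((e^{\pm1}-1)y_t/H\big)$. Hence $\exp\big(\sum_t(\pm Y_t-(e^{\pm1}-1)y_t)/H\big)$ has mean at most one. Apply Markov's inequality, and use $e-1\le2$ and $1-e^{-1}\ge1/2$.
\end{proof}

\section{Limitations}

We have not optimized the powers of $H$. Our leading term has the factor $H$ of~\cite{gupta}, whereas~\cite{reboul} obtain $\sqrt H$ when valid envelopes are given. Our regret is measured in units of a known bound on $\Vs$, while~\cite{gupta} can use $\beta\max_s\Vt(s)$ for this purpose. The lower bound determines the exponents of $C$ but leaves factors $C^{o(1)}$ open. It is a worst-case statement over instances with a given $C$, and it uses a horizon of order $\ln C$. Smaller exponents may be possible for a fixed horizon.

\end{document}
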